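# The least covariance inflation of ambiguity sets for LQR with high-dimensional sub-Gaussian multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust LQR with multiplicative noise designs against every distribution in an ambiguity set. We determine by what factor a set computed from the samples alone must overstate the covariance. The noise is sub-Gaussian with known variance proxy $\sigma^2$, and its dimension $n$ and the sample size $M$ grow with $\sigma^2n/M\to\rho>0$. For $\rho<1$, the threshold for factors that can be guaranteed over this whole class is a constant $C(\rho)$, given by a scalar differential equation and of order $(1-\rho)^{-1}$. For $\rho\ge1$ no finite factor can be guaranteed. The optimal construction reweights individual samples. For fixed $\sigma>1$ and confidence above one half, covariance sets that depend only on the sample covariance lose at least order $(1-\rho)^{-2}$. When the mean is known, $C(\rho)$ is also the threshold variance margin at which a single ambiguity set gives a feasible design for every system.

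## 1. Introduction

We study linear systems whose matrices depend on a random disturbance that is known only through samples. For such systems, overstating the covariance has a direct price: beyond a certain noise level, there may be no mean-square stabilizing controller.

Coppens, Schuurmans and Patrinos (2019) treat this setting by distributionally robust (DR) optimization. They assume sub-Gaussian noise and use the ambiguity set of Delage and Ye (2010), which bounds the covariance $\Sigma$ by a multiple of the sample covariance $\hat\Sigma$. Their sample-size condition requires $M>100\sigma^4n$, and they leave the analysis of conservatism to future work. Coppens and Patrinos (2020, 2022) later proved $O(1/M)$ suboptimality for a fixed system. We ask how far the ambiguity set itself can be improved under the same assumption, if sets of any shape are allowed.

Sharper concentration inequalities give a first improvement. Jeong et al. (2020) reduced the dependence on the sub-Gaussian parameter. Webb and Lynch-Davies (2027) obtained the sharp leading thresholds $\sqrt M\pm\sigma\sqrt n$ for the extreme singular values. With $\rho=\sigma^2n/M$, these correspond to overstating $\Sigma$ by the factor
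$$\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^2\sim\frac{16}{(1-\rho)^2}\qquad(\rho\to1).\tag{1}$$
This is the best earlier guarantee for the class that we know of. The same loss was studied by Donoho and Ghorbani (2018), for Gaussian data with a spiked covariance. We assume neither Gaussianity nor any structure on $\Sigma$.

Our contributions are the following. We construct a covariance bound that replaces (1) by any factor above $C(\rho)\asymp(1-\rho)^{-1}$, for every distribution in the class (Section 3). The class includes distributions whose norm does not concentrate and whose sample covariance does not follow the Marchenko–Pastur law. We prove a matching lower bound for arbitrary sets computed from the samples, and show that for $\sigma>1$ the sample covariance alone cannot reach this order (Section 4). We then translate both bounds to the DR LQR problem (Section 5). All these results are asymptotic, with $n$ proportional to $M$.

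Several ideas come from earlier work. Triangular estimators and the invariance argument go back to James and Stein (1961) and Kiefer (1957). Our sample weights have the form that Niu et al. (2025) use to remove inversion bias in row sampling, and we estimate them by the polynomial method of Kong and Valiant (2018). The spectral analysis extends the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the regularity shifts of Chafaï and Tikhomirov (2018), to an indefinite linearization in the spirit of Haagerup and Thorbjørnsen (2005). The differential equation was suggested by the norm formula of Lehner (1999).

### 1.1. Notation

We write $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A random vector $\xi$ is *isotropic* if $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$. We write $\xi\sim\mathrm{subG}(\sigma^2)$ if $\mathbb Ee^{a^\top\xi}\le e^{\sigma^2|a|^2/2}$ for all $a$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $M\to\infty$, uniformly over the distributions considered. For a $J\times J$ matrix $D$, the principal submatrix on indices $l,\dots,J$ is $D_{\ge l}$, and likewise for vectors. Its inverse is padded with zeros when needed.

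## 2. Problem statement

Consider the system
$$x_{k+1}=\Big(A_0+\sum_{i=1}^nw_k^{(i)}A_i\Big)x_k+\Big(B_0+\sum_{i=1}^nw_k^{(i)}B_i\Big)u_k\tag{2}$$
with cost $\mathbb E\sum_k(x_k^\top Qx_k+u_k^\top Ru_k)$, where $Q,R\succ0$. The $w_k$ are i.i.d. copies of $w\in\mathbb R^n$, which has distribution $\mathbb P_w$, mean $\mu$ and covariance $\Sigma$. We observe $M$ independent samples $\hat w_i$, with sample covariance $\hat\Sigma$. The following assumption is that of Coppens et al. (2019).

**Assumption 1.** $\Sigma\succ0$ and $\Sigma^{-1/2}(w-\mu)\sim\mathrm{subG}(\sigma^2)$ for a known $\sigma\ge1$.

Let $\mathcal P_\sigma$ be the class of these distributions. Throughout, $\sigma$ is fixed, $n/M\to\gamma\in(0,\infty)$ and $\rho:=\sigma^2\gamma$.

### 2.1. Covariance inflation

A *rule* maps the samples, possibly with independent randomization, to a set $\hat{\mathcal A}$ of square integrable distributions. We assume that the events below are jointly measurable in the data and the parameters. The DR problem minimizes the worst-case cost over $\hat{\mathcal A}$.

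**Definition 1 (Tightness).** The set $\hat{\mathcal A}$ is *$c$-tight* if it contains $\mathbb P_w$ and each of its elements has covariance $\preceq c\Sigma$.

**Example 1 (Intermittent noise).** Let $w=\sigma\chi Lg$, where $LL^\top=\Sigma$, $g$ is standard Gaussian and $\chi$ is an independent Bernoulli variable with mean $\sigma^{-2}$. This distribution lies in $\mathcal P_\sigma$, and only about $M/\sigma^2$ samples are nonzero. For $\rho<1$, the spectrum of $L^{-1}\hat\Sigma L^{-\top}$ therefore fills the interval $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. So no choice of radius for a multiple of $\hat\Sigma$ improves on (1).

The example also shows what an improvement has to overcome. Here $\hat\Sigma^{-1}$ is biased by the factor $(1-\rho)^{-1}$, whereas for Gaussian noise the factor is $(1-\gamma)^{-1}$. Both distributions lie in $\mathcal P_\sigma$, and $\hat\Sigma$ does not reveal which correction applies.

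### 2.2. The optimal factor

For $\theta\in(0,1)$, let $q(k)$, $k\ge1$, solve
$$\frac{d\log q}{d\log k}=\frac{1+qk}{q+k}-2,\qquad q(1)=\big(\sqrt\theta+\sqrt{1+\theta}\big)^2.\tag{3}$$
Let $k_*$ be the first point where $q=1$, and define $C(\theta):=k_*^2$. For $\theta\ge1$ set $C(\theta):=\infty$.

**Lemma 2.** On $(0,1)$ the function $C$ is finite and continuous, and
$$\tfrac14\le(1-\theta)\,C(\theta)\le600,\qquad C(\theta)\ge\big(\sqrt\theta+\sqrt{1+\theta}\big)^4.$$

*Proof.* See Appendix A.1. ∎

**Theorem 3 (Least inflation).** Let $c\ge1$ be fixed.

**I.** If $c>C(\rho)$, there is an estimator $\bar\Sigma$, which does not use $\mu$, such that
$$\inf_{\mathbb P_w\in\mathcal P_\sigma}\mathbb P[\Sigma\preceq\bar\Sigma\preceq c\Sigma]\to1.$$
The set of distributions with covariance $\preceq\bar\Sigma$ is then $c$-tight w.h.p.

**II.** If $c<C(\rho)$, every sequence of rules satisfies
$$\inf_{\mathbb P_w\in\mathcal P_\sigma}\mathbb P[\hat{\mathcal A}\text{ is $c$-tight}]\to0.$$
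This remains true if the mean is known to be zero.

Both (1) and the last bound in Lemma 2 equal $1+4\sqrt\rho+8\rho+O(\rho^{3/2})$ for small $\rho$. The gain over (1) is thus largest at low sample sizes, where the exponent of $1/(1-\rho)$ drops from two to one.

## 3. An optimal ambiguity set

### 3.1. Construction

Both parts of Theorem 3 rest on the following functions.

**Lemma 4 (Profiles).** Let $\theta\in(0,1)$ and $C=C(\theta)$. There are smooth functions $N$, $\nu=N'>0$, $p_\pm>0$ and $v_+>0>v_-$ on $[0,\theta]$, with $N(0)=0$ and $p_\pm(0)=1$, such that:

**I.** For both signs, $p'=-p/v$ and $(\nu v^2)'=-2\nu v-2N$. At $s=\theta$ we have $\nu v^2=(1-\theta)N$ and $|v|<1-\theta$.

**II.** On $[0,\theta]$ we have $(1-v_+')/p_+=C(1-v_-')/p_->0$. At $s=\theta$ we have $(1-\theta+v_+)/p_+=C(1-\theta+v_-)/p_->0$.

**III.** $v_+(0)^2=C\,v_-(0)^2$.

*Proof.* See Appendix A.2. ∎

Fix $\theta\in(\rho,1)$ and a large integer $J$, and put $\delta=\theta/J$ and $s_j=j\delta$. For each sign let $p_j=p(s_j)$, and define for $1\le j\le J$
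$$\pi_j=1-s_j+\frac{\delta p_{j-1}}{p_{j-1}-p_j},\qquad\pi_{J+1}=0,\qquad b_j=\frac{\pi_j-\pi_{j+1}}{p_j}.\tag{4}$$
The function $\delta p(s-\delta)/(p(s-\delta)-p(s))$ is smooth in $(s,\delta)$ and equals $v(s)$ at $\delta=0$. Hence $b_j=\delta(1-v'(s_j))/p_j+O(\delta^2)$ for $j<J$, and $b_J=(1-\theta+v(\theta))/p_J+O(\delta)$. By Lemma 4.II, for large $J$,
$$b_j^\pm>0,\qquad b_j^+=C(\theta)(1+O(\delta))\,b_j^-\quad\text{uniformly in }j.\tag{5}$$

The estimator works with the extended samples $z_i=(1,\hat w_i)$, whose second moment matrix we call $\Sigma_0$. Let $P_j$ select the first $n_j=\lfloor j(n+1)/J\rfloor$ coordinates.

**Scores.** Set aside $\lceil\log^2M\rceil$ groups of samples. Each group consists of $\bar r=\lceil\log\log M\rceil$ batches of size $m=\lfloor M/\log^3M\rfloor$. The other $M'=M-o(M)$ samples are the *main* samples.

For each $j$, let $S$ be the average of $P_jz_iz_i^\top P_j^\top$ over the main samples. Let $S_1,\dots,S_{\bar r}$ be the same averages over the batches of one group. For a main sample $x=P_jz_i$, iterate
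$$y_0=0,\qquad y_r=y_{r-1}+(\sqrt{\bar r}\,S)^{-1}(x-S_ry_{r-1}).\tag{6}$$
The score $\hat\ell_{ij}$ is the median of $x^\top y_{\bar r}/M'$ over the groups, clipped to $[0,\theta]$. It estimates the squared Mahalanobis norm of $x$, divided by $M'$.

**Estimator.** Summing over the main samples, let
$$\hat H_j=\frac1{M'}\sum_i\frac{P_jz_iz_i^\top P_j^\top}{1-\hat\ell_{ij}},\qquad\bar\Sigma_0=(1+\delta)\Big(\sum_{j=1}^J\frac{b_j^-}{1-s_j}P_j^\top\hat H_j^{-1}P_j\Big)^{-1}.\tag{7}$$
Finally, $\bar\Sigma$ is the Schur complement of the upper left entry of $\bar\Sigma_0$. If a required inverse does not exist, set $\bar\Sigma=I$.

### 3.2. Analysis

The estimator does not change if each $z_i$ is multiplied by an independent random sign. Let $L_0$ be the lower Cholesky factor of $\Sigma_0$. The vectors $\xi_i=\pm L_0^{-1}z_i$ are isotropic. They are also $\mathrm{subG}(\sigma^2)$, because $\cosh a\le e^{a^2/2}$ and $\sigma\ge1$.

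A lower triangular change of coordinates leaves the scores unchanged and transforms $\bar\Sigma_0$ by congruence. We may therefore assume that the samples are the $\xi_i$ and that $\Sigma_0=I$. In the rest of this section and in Appendix B we write $n,M$ for $n+1,M'$, which does not affect $\gamma$.

We compare $\hat H_j$ with a process whose weights are chosen sequentially. Let $H_{j,0}=I$, and for $k=1,\dots,M$ let
$$\lambda_{kj}=\frac1M\xi_k^\top P_j^\top\Big(H_{j,k-1}-\frac IM\Big)^{-1}P_j\xi_k,\qquad H_{j,k}=H_{j,k-1}-\frac IM+\frac{P_j\xi_k\xi_k^\top P_j^\top}{M(1-\min\{\lambda_{kj},\theta\})}.\tag{8}$$
Set $\lambda_{kj}=\theta$ if the inverse does not exist. Then $H_{j,M}$ has the form of $\hat H_j$, with $\min\{\lambda_{ij},\theta\}$ in place of $\hat\ell_{ij}$.

**Lemma 5 (Sequential weights).** Fix $\kappa>0$. W.h.p. the following holds for all $j,k$. If $H_{j,i}\succeq\kappa I$ for all $i<k$, then $\lambda_{kj}=|P_j\xi_k|^2/M+o(1)<\theta$, with a uniform error term.

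*Proof.* See Appendix B.1. ∎

**Proposition 6 (Two-sided spectral bound).** There is a constant $\kappa>0$ such that w.h.p. $H_{j,k}\succeq\kappa I$ for all $j,k$, and
$$\sum_j\frac{b_j^-}{1-s_j}P_j^\top H_{j,M}^{-1}P_j\ \preceq\ I\ \preceq\ \sum_j\frac{b_j^+}{1-s_j}P_j^\top H_{j,M}^{-1}P_j.$$

*Proof.* See Appendix B.2. ∎

**Lemma 7 (Scores).** W.h.p., $\max_{i,j}\big|\hat\ell_{ij}-|P_j\xi_i|^2/M\big|=o(1)$.

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 3.I.* By these three results, the weights in $\hat H_j$ and $H_{j,M}$ agree up to a uniform factor $1+o(1)$. Hence $(1-o(1))H_{j,M}\preceq\hat H_j\preceq(1+o(1))H_{j,M}$. Proposition 6 and (5) then give, w.h.p.,
$$\Sigma_0\preceq\bar\Sigma_0\preceq C(\theta)(1+O(\delta))\,\Sigma_0.$$
By continuity we can choose $\theta>\rho$ with $C(\theta)<c$, and then $J$ so large that the last factor is below $c$. The Schur complement is monotone and homogeneous, and that of $\Sigma_0$ is $\Sigma$. ∎

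## 4. Lower bounds

### 4.1. Arbitrary ambiguity sets

Let $\mathcal G$ be the group of lower triangular $n\times n$ matrices with positive diagonal. Call a measurable set $\mathcal E\subset\mathcal G$ *$c$-narrow* if $T^\top T\preceq c\,T'^\top T'$ for all $T,T'\in\mathcal E$.

**Lemma 8 (Invariance).** Let $T\in\mathcal G$ and $U$ be independent, and let $\mathcal C(Y,U)$ be a set of covariance matrices for each $Y\in\mathcal G$. Say that $\mathcal C$ *succeeds for $L$* if it contains $LL^\top$ and all its elements are $\preceq cLL^\top$. Then
$$\inf_{L\in\mathcal G}\mathbb P[\mathcal C(LT,U)\text{ succeeds for }L]\ \le\ \alpha:=\sup_{\mathcal E\ c\text{-narrow}}\mathbb P[T\in\mathcal E].$$

*Proof.* Let $\mathcal E(Y,U)$ be the set of $T$ such that $\mathcal C(Y,U)$ succeeds for $L=YT^{-1}$. If it succeeds for both $L$ and $L'$, then $L'L'^\top\preceq cLL^\top$. Since $T^\top T=Y^\top(LL^\top)^{-1}Y$, the set $\mathcal E(Y,U)$ is $c$-narrow.

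Let $\mathfrak m$ be right Haar measure and let $\mathcal F,\mathcal K\subset\mathcal G$ be compact. The substitution $Y=LT$ and Fubini's theorem give
$$\int_{\mathcal F}\mathbb P[T\in\mathcal E(LT,U)]\,\mathfrak m(dL)\le\mathfrak m(\mathcal F)\,\mathbb P[T\notin\mathcal K]+\mathfrak m(\mathcal F\mathcal K)\,\alpha.$$
The group $\mathcal G$ is solvable, hence amenable. So for each $\mathcal K$ containing $I$, the ratio $\mathfrak m(\mathcal F\mathcal K)/\mathfrak m(\mathcal F)$ can be made arbitrarily close to one (Emerson and Greenleaf, 1967). Divide by $\mathfrak m(\mathcal F)$ and let $\mathcal K$ exhaust $\mathcal G$. ∎

An $n\times m$ standard Gaussian matrix with $m\ge n$ factors as $TU$, where $T\in\mathcal G$ and $U$ is independent of $T$ with orthonormal rows. The entries of $T$ are independent, with $T_{ii}^2\sim\chi^2_{m-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $j<i$ (Muirhead, 1982).

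**Proposition 9 (Narrow sets are rare).** For this $T$, if $n/m\to\theta\in(0,1)$ and $c<C(\theta)$, then $\sup_{\mathcal E\ c\text{-narrow}}\mathbb P[T\in\mathcal E]\to0$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.II.* Use the distributions of Example 1, with $L\in\mathcal G$. If $\rho<1$, let $\theta=\rho$ and $m=\lceil M/\sigma^2+M^{2/3}\rceil$. If $\rho\ge1$, choose $\theta<1$ with $C(\theta)>c$ by Lemma 2, and let $m=\lceil n/\theta\rceil$.

In both cases at most $m$ samples are nonzero, except on an event of probability $o(1)$ that does not depend on $L$. Outside that event the data can be simulated from the columns of $LTU$ and independent Bernoulli variables. Apply Lemma 8 to the set of covariances in $\hat{\mathcal A}$, and then Proposition 9. ∎

### 4.2. Sets based on the sample covariance

**Proposition 10.** Let $\sigma>1$ and $\rho<1$. Suppose that the set of covariances in $\hat{\mathcal A}$ depends on the data only through $\hat\Sigma$. If
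$$c<\Big(\frac{1-\sqrt\gamma}{1-\sqrt\rho}\Big)^2,$$
then $\limsup\,\inf_{\mathbb P_w\in\mathcal P_\sigma}\mathbb P[\hat{\mathcal A}\text{ is $c$-tight}]\le1/2$.

*Proof.* Take $\Sigma=I$. Let $T_1$ be the Cholesky factor of $\hat\Sigma$ for Gaussian noise. Let $T_2$ be that for intermittent noise, conditioned on nonsingularity, which holds w.h.p. By Bai and Yin (1993), and because centering can only decrease the sample second moment, w.h.p.
$$\lambda_{\min}(T_1^\top T_1)\ge(1-\sqrt\gamma)^2-o(1),\qquad\lambda_{\min}(T_2^\top T_2)\le(1-\sqrt\rho)^2+o(1).$$
No $c$-narrow set contains matrices of both kinds. Apply Lemma 8 to the equal mixture of $T_1$ and $T_2$. For some $L$, the average of the two success probabilities is at most $1/2+o(1)$. ∎

Since $\gamma<\sigma^{-2}$, this threshold is at least $(1-1/\sigma)^2(1-\rho)^{-2}$. It applies in particular to every Delage–Ye set.

## 5. Distributionally robust LQR

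Suppose that $\mu$ is known. We say that (2) has *variance margin $c$* if it is mean-square stabilizable when the covariance is $c\Sigma$.

**Corollary 11.** Let $c\ge1$ and $\beta\in(0,1)$ be fixed.

**I.** Let $c>C(\rho)$. W.h.p. the following holds simultaneously for all systems with variance margin $c$. The LQR problem with covariance $\bar\Sigma$ has an optimal gain $\hat K$. This gain stabilizes the true system in mean square, at a cost no larger than the optimal cost for covariance $c\Sigma$.

**II.** Let $c<C(\rho)$, and consider rules with $\mathbb P[\mathbb P_w\in\hat{\mathcal A}]\ge1-\beta$ for all zero-mean $\mathbb P_w\in\mathcal P_\sigma$. For each $M$ there are such a distribution and a system with variance margin $c$ for which, with probability at least $1-\beta-o(1)$, every causal controller has infinite DR cost.

*Proof.* **I.** For a fixed gain, the Lyapunov operator and the cost are monotone in the covariance. On the event $\Sigma\preceq\bar\Sigma\preceq c\Sigma$ the system is therefore stabilizable for $\bar\Sigma$, and $\hat K$ exists by Coppens et al. (2019, Proposition 3). Let $K_c$ be optimal for $c\Sigma$, and write $\mathcal J$ for the cost. Then
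$$\mathcal J_\Sigma(\hat K)\le\mathcal J_{\bar\Sigma}(\hat K)\le\mathcal J_{\bar\Sigma}(K_c)\le\mathcal J_{c\Sigma}(K_c)<\infty.$$
Finite cost implies stability because $Q\succ0$.

**II.** Choose $c<c_1<c_2<C(\rho)$. By Theorem 3.II there is a zero-mean $\mathbb P_w$ for which, with probability at least $1-\beta-o(1)$, the set $\hat{\mathcal A}$ contains a distribution with covariance $\Sigma'\not\preceq c_2\Sigma$.

Take a finite net $\mathcal Z$ of the unit sphere such that every $V\succeq0$ with $\|V\|>c_2$ has $a^\top Va\ge c_1$ for some $a\in\mathcal Z$. Consider the system
$$x^{(a)}_{k+1}=c_1^{-1/2}\big(a^\top\Sigma^{-1/2}w_k\big)x^{(a)}_k+u^{(a)}_k,\qquad x_0^{(a)}=1,\qquad a\in\mathcal Z.$$
With $u=0$ it is stable for covariance $c\Sigma$. Under $\Sigma'$, one of the multipliers has variance at least one. The second moment of that coordinate never decreases, whatever the causal input, so the cost is infinite. ∎

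**Remark 12.** The system in part II has state dimension exponential in $n$. The lower bound concerns ambiguity sets built without reference to the system matrices, as in Coppens et al. (2019). It does not limit procedures tailored to one given system.

## 6. Conclusion and future work

In the proportional regime, we determined the least covariance inflation of a sample-based ambiguity set under Assumption 1. Intermittent Gaussian noise is least favorable. The sample-size threshold is $\sigma^2n$, and near it the optimal inflation is of the order of the square root of (1).

Our construction establishes the limit, and we make no claim about its accuracy at moderate $M$. Finite-sample constants and a practical score estimator remain open, as does the conservatism caused by ambiguity in the mean.

## Appendix A. Proofs for the optimal factor

### A.1. Proof of Lemma 2

The right side of (3) is bounded by $k+2$ in absolute value, so the solution exists for all $k\ge1$. Let a dot denote $d/d\log k$, and put
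$$\psi=\tfrac14\big(2k+2/k+2-qk-1/(qk)\big).$$
Then $\psi(1)=1-\theta$, and direct differentiation gives
$$\dot\psi=\frac{(k-1)(q+1)}{q+k}\,\psi,\qquad\Big(\log\frac\psi{qk^3}\Big)^{\!\cdot}=-\frac{2(q+1)}{q+k}.$$

The first identity shows that $\psi>0$, which forces $q<6$. The second derivative therefore lies in $[-14/(6+k),0]$. Since $\int_1^\infty\frac{14\,dk}{k(6+k)}=\frac73\log7<\log100$, we obtain
$$\frac{1-\theta}{600}\le\frac\psi{qk^3}\le1-\theta.$$

We always have $\psi\le k$, so $k^2\le600/(1-\theta)$ as long as $q\ge1$. At $q=1$ we have $\psi\ge k/4$, so $k_*^2\ge1/(4(1-\theta))$.

Up to $k_*$ we have $(\log qk)^{\cdot}=(q-1)(k-1)/(q+k)\ge0$, so $k_*\ge q(1)$. Finally, the right side of (3) equals $-1$ at $q=1$. The crossing is thus transversal and depends continuously on $\theta$. ∎

### A.2. Proof of Lemma 4

Write $\Delta=F_--F_+$ and $Z=F_+v_+-F_-v_-$. On the domain $\nu,F_\pm,\pm v_\pm>0$, consider the smooth system
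$$N'=\nu,\quad F_\pm'=\frac{F_\pm}{v_\pm},\quad\nu'=\frac{4\nu\Delta+2N\Delta'}Z,\quad v_\pm'=-1-\frac{\nu'v_\pm}{2\nu}-\frac N{\nu v_\pm}.$$
The last equation is $(\nu v^2)'=-2\nu v-2N$. With $\tau=\sqrt{\theta/(1+\theta)}$, solve backward from $s=\theta$ with
$$F_\pm=1\mp\tau,\qquad v_\pm=\pm(1-\theta)\tau,\qquad\nu=1,\qquad N=(1-\theta)\tau^2.$$
These values satisfy the terminal conditions of part I, and also $Z=(1-\theta)\Delta$.

**I. First integrals.** From $(Fv)'=-\nu'Fv/(2\nu)-NF'/\nu$ we get $Z'=-2\Delta$. Hence $(NZ)'=\nu Z-2N\Delta$ and $(NZ)''=0$. At $s=\theta$,
$$(NZ)'/(NZ)=(\tau^{-2}-2)/(1-\theta)=1/\theta.$$
So $NZ$ is a positive multiple of $s$.

Next, $(\nu v^2F)'=-\nu vF-2NF$. Therefore $\nu(F_-v_-^2-F_+v_+^2)$ has the same derivative as $NZ$. The two agree at $\theta$, so
$$N/\nu=(F_-v_-^2-F_+v_+^2)/Z.\tag{9}$$

**II. Reduction to (3).** Define $k=v_+/|v_-|$, and define $q$ by $F_-/F_+=qk^2$. At $s=\theta$ we have $k=1$ and $q=(1+\tau)/(1-\tau)$, which is the initial value in (3). Equation (9) reads $N/\nu=|v_-|k(q-1)/(1+qk)$.

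Put $h=\log(qk^2)$. Then $h'=1/v_--1/v_+<0$, and
$$(\log k)'=h'\Big(1+\frac N\nu\Big(\frac1{v_+}+\frac1{v_-}\Big)\Big)=h'\,\frac{q+k}{1+qk}<0.$$
So $q$, as a function of $k$, solves (3).

By (9) and homogeneity, the derivatives of $\log\nu$, $\log F_\pm$ and $\log|v_\pm|$ with respect to $\log k$ are smooth functions of $(q,k)$ alone. So is $|v_-|^{-1}ds/d\log k$. The solution therefore stays in a compact subset of the domain until $k=k_*$. There $q=1$, so $N=0$ and hence $s=0$.

**III. Conclusion.** At $s=0$ we have $F_-/F_+=v_+^2/v_-^2=k_*^2=C$. Set $p_\pm=F_\pm(0)/F_\pm$. Parts I and III follow.

The relations $Z'=-2\Delta$ and $Z(\theta)=(1-\theta)\Delta(\theta)$ are the two equalities of part II. In particular, $1-v_+'$ and $1-v_-'$ have the same sign. If both were nonpositive, then $(\log k)'=v_+'/v_+-v_-'/v_-$ would be positive, a contradiction. ∎

## Appendix B. Proofs for the optimal ambiguity set

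Here $\theta$ and $J$ are fixed, and constants may depend on them. For an isotropic $\xi\sim\mathrm{subG}(\sigma^2)$ and a fixed $B\succeq0$, we use
$$\mathbb P\Big[\xi^\top B\xi>\sigma^2\big(\sqrt{\operatorname{tr}B}+\sqrt{2\|B\|t}\big)^2\Big]\le e^{-t},\qquad\mathbb E(\xi^\top B\xi)^2\le16\sigma^4(\operatorname{tr}B)^2.\tag{10}$$
The first bound follows from Hsu et al. (2012, Theorem 2.1). The second follows from $\mathbb E(a^\top\xi)^4\le16\sigma^4|a|^4$. In particular, w.h.p. $\max_k|\xi_k|^2/M\le\rho+o(1)$.

### B.1. Proof of Lemma 5

Fix $j$ and drop it from the notation, writing $\xi_i$ for $P_j\xi_i$. Put $\Omega_i=(H_{i-1}-I/M)^{-1}$ if $H_{i-1}\succeq\kappa I$, and $\Omega_i=0$ otherwise. For a fixed unit vector $e$, let
$$D_k(e)=\frac1M\sum_{i<k}\big(|\Omega_ie|^2-(\xi_i^\top\Omega_ie)^2\big).$$
The summands are martingale differences with bounded eighth moments, so Burkholder's inequality gives $\mathbb ED_k(e)^8=O(M^{-4})$.

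Since $\xi_k$ is independent of the earlier samples, we may take $e=\xi_k/|\xi_k|$. The case $\xi_k=0$ is trivial. By a union bound, w.h.p. $|D_k(\xi_k/|\xi_k|)|\le M^{-1/4}$ for all $k$.

Now argue by induction on $k$. If $\lambda_i<\theta$ for $i<k$, the weight in (8) cancels the Sherman–Morrison denominator:
$$H_i^{-1}=\Omega_i-\Omega_i\xi_i\xi_i^\top\Omega_i/M.$$
Also $H_i^{-1}=\Omega_{i+1}-\Omega_{i+1}^2/M+O(M^{-2})$. Summing over $i<k$ gives $e^\top\Omega_ke=1+D_k(e)+O(1/M)$. Hence $\lambda_k=|\xi_k|^2/M+o(1)\le\rho+o(1)<\theta$. ∎

### B.2. Proof of Proposition 6

We treat both signs $\varsigma=\pm1$ simultaneously and omit the superscript.

**I. A matrix identity.** Let $b=(b_j)$, $p=(p_j)$, $B=\operatorname{diag}(b_j)$ and $E=\operatorname{diag}((1-s_j)b_j)$. Define
$$D_{jl}=E_{jl}-b_jb_l\,p_{\min(j,l)},\qquad\Gamma=D+bb^\top.$$
Let $\mathbf 1_l$ be the indicator vector of $\{l,\dots,J\}$. Then $\Gamma-E=\sum_l(p_{l-1}-p_l)B\mathbf 1_l\mathbf 1_l^\top B$, so $\varsigma(\Gamma-E)\succ0$.

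By (4) we have $\pi_j=\sum_{i\ge j}b_ip_i$ and
$$(p_j-p_{j-1})\pi_j=(1-s_j)p_j-(1-s_{j-1})p_{j-1}.$$
It follows that $(1-s_j)p_j-\sum_{i\ge l}b_ip_ip_{\min(i,j)}$ does not depend on $j\ge l$. Evaluating it at $j=l$ gives
$$D_{\ge l}\,p_{\ge l}=\frac{\delta p_lp_{l-1}}{p_l-p_{l-1}}\,b_{\ge l},\qquad\text{and hence}\qquad\Gamma p=Dp+\pi_1b=b.\tag{11}$$

For $\varsigma=-1$, the symmetric matrix $D$ has negative off-diagonal entries and maps the positive vector $p$ to a positive vector. So $D\succ0$, and also $\Gamma\succ0$.

For $\varsigma=+1$, we have $\Gamma\succ E\succ0$ and $p_{\ge l}^\top D_{\ge l}p_{\ge l}<0$. So each $D_{\ge l}$ has one negative eigenvalue, and its other eigenvalues are positive.

We claim that
$$\delta\sum_lD_{\ge l}^{-1}=\Gamma^{-1}-B^{-1}.\tag{12}$$
Multiply each side on the left by $D$, and consider the entries $(j,l)$ with $j\ge l$. The left side gives $s_j1_{j=l}$. By (11), the right side gives the entries of $I-\Gamma B^{-1}-b(p-\mathbf 1_1)^\top$, which are also $s_j1_{j=l}$.

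The difference $Y$ of the two sides is thus symmetric, with $DY$ strictly upper triangular. Its first column, and so its first row, must vanish. Since every $D_{\ge l}$ is invertible, induction gives $Y=0$.

We also have $\delta\sum_lE_{\ge l}^{-1}=E^{-1}-B^{-1}$. Together with (12), this gives
$$\Phi:=\varsigma(E^{-1}-\Gamma^{-1})=\varsigma\,\delta\sum_l\big(E_{\ge l}^{-1}-D_{\ge l}^{-1}\big),\qquad\Phi\succ0.\tag{13}$$

**II. Linearization.** Work in $\bigoplus_j\mathbb R^{n_j}$. Let $\mathbf X_k$ be the matrix with $J$ columns whose $j$th column is $P_j\xi_k$, placed in the $j$th summand. For a symmetric $J\times J$ matrix $Y$, put $[Y]=\mathbb E\,\mathbf X_kY\mathbf X_k^\top$. After a permutation of coordinates, and with $n_0=0$,
$$[Y]=\bigoplus_lY_{\ge l}\otimes I_{n_l-n_{l-1}}.$$

Let $\Delta(t)=(1-t)(\Gamma-E)-bb^\top$, and define
$$\mathbf H_k=\bigoplus_jE_{jj}H_{j,k},\qquad\mathbf S_k=\mathbf H_k+[\Delta(k/M)]+\varsigma\eta_kI,\qquad\mathbf Z_k=\varsigma(\mathbf H_k^{-1}-\mathbf S_k^{-1}).$$
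Here $\eta_k=\eta-r_k/\Lambda$, where $\eta>0$ is a small constant and $\Lambda=M^{2/3}$. The integer $r_k$ counts the resets defined in step III, with $r_0=0$.

We say that $\mathbf S$ has the *right inertia* if it is nonsingular and has $n$ negative eigenvalues when $\varsigma=+1$, and none when $\varsigma=-1$. For small $\eta$, the matrix $\mathbf S_0=[D]+\varsigma\eta I$ has the right inertia. We will use the following fact:

($*$) If $\mathbf H\succ0$, $t\in[0,1]$, $0<\eta'\le\eta$, and $\mathbf S=\mathbf H+[\Delta(t)]+\varsigma\eta'I$ has the right inertia, then $\varsigma(\mathbf H^{-1}-\mathbf S^{-1})\succ0$.

For $\varsigma=-1$ this holds because $0\prec\mathbf S\preceq\mathbf H-\eta'I$.

For $\varsigma=+1$, put $\mathbf Y=\mathbf S-\mathbf H$. Each block $(\Delta(t)+\eta'I)_{\ge l}$ is a positive definite matrix minus a rank-one term, and it is $\preceq(D+\eta I)_{\ge l}$. So $\mathbf Y$ has the same inertia as $\mathbf S$. Comparing the two Schur complements of $\left[\begin{smallmatrix}\mathbf H&\mathbf H\\\mathbf H&-\mathbf Y\end{smallmatrix}\right]$ gives $\mathbf H+\mathbf H\mathbf Y^{-1}\mathbf H\succ0$. The inverse of this matrix is $\mathbf H^{-1}-\mathbf S^{-1}$, which proves ($*$).

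Define $\varepsilon>0$ by $\rho/\theta=1-4\varepsilon$. Let $\mathcal N$ be a finite $(\varepsilon/2)$-net of the unit sphere of the norm $(a^\top\Phi a)^{1/2}$. We have $\sigma^2(n_l-n_{l-1})/M\to\delta\rho/\theta$. So by (13), for small $\eta$ and large $M$,
$$\sigma^2\operatorname{tr}(\mathbf Z_0[aa^\top])/M\le1-3\varepsilon\qquad(a\in\mathcal N).\tag{14}$$

Call time $k$ *good* if, for both signs, $\eta_k\ge\eta/2$, the matrix $\mathbf S_k$ has the right inertia, and
$$\operatorname{tr}\big((\mathbf Z_k-\mathbf Z_0)[aa^\top]\big)\le M^{5/6}\quad(a\in\mathcal N),\qquad\operatorname{tr}(\mathbf Z_k-\mathbf Z_0)+r_k\Lambda/2\le M^{5/6}.\tag{15}$$

Time $0$ is good. At a good time, the sign $\varsigma=-1$ gives $\mathbf H_k\succeq\eta I/2$, so $H_{j,k}\succeq\kappa I$ for a constant $\kappa$. By ($*$) we have $\mathbf Z_k\succ0$. Hence $\mathbf S_k^{-1}$ has nuclear norm $O(M)$, and $r_k=O(M^{1/3})$. In particular, one further reset keeps $\eta_{k+1}\ge\eta/2$.

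**III. One step.** Suppose that all times before $k$ are good. We pass to time $k$ in three moves.

*Reset.* If $-\varsigma\mathbf S_{k-1}$ has an eigenvalue in $(0,1/\Lambda)$, increase the count by one. This adds $I/\Lambda$ to $-\varsigma\mathbf S_{k-1}$.

Since $-\varsigma\mathbf S_{k-1}^{-1}\succeq-\mathbf H_{k-1}^{-1}$, the negative eigenvalues of $-\varsigma\mathbf S_{k-1}$ are bounded away from zero. So a reset preserves the inertia and decreases $\mathbf Z$ in the semidefinite order. It lowers $\operatorname{tr}\mathbf Z$ by at least $\Lambda/2$. Whether or not a reset occurs, the resulting matrices $\tilde{\mathbf S},\tilde{\mathbf Z}$ satisfy $\|\tilde{\mathbf S}^{-1}\|\le\Lambda$.

*Shift.* Put
$$\mathbf G=(\tilde{\mathbf S}-[\Gamma]/M)^{-1},\qquad\mathbf G_0=(\mathbf H_{k-1}-[E]/M)^{-1},\qquad\mathbf Z'=\varsigma(\mathbf G_0-\mathbf G).$$
The inertia is again preserved, so $\mathbf Z'\succ0$ by ($*$). Moreover $\|\mathbf G_0\|=O(1)$, $\|\mathbf G\|\le2\Lambda$ and $\operatorname{tr}\mathbf G^2=O(\Lambda M)$. The resolvent identity gives
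$$\mathbf Z'-\tilde{\mathbf Z}=\frac\varsigma M\Big(\mathbf G_0\big([E]+O(1/M)\big)\mathbf G_0-\mathbf G\big([\Gamma]+O(\Lambda/M)\big)\mathbf G\Big).\tag{16}$$
None of these matrices depends on $\xi_k$.

*New sample.* Write $\mathbf X=\mathbf X_k$ and $V=\mathbf X^\top\mathbf Z'\mathbf X/M\succeq0$. For $a\in\mathcal N$, the number $Ma^\top Va$ is a positive semidefinite quadratic form in $\xi_k$. Its matrix has norm $O(\Lambda)$. By (15) and (16), its trace is at most $\operatorname{tr}(\mathbf Z_0[aa^\top])+o(M)$.

Apply (10) with $t=2\log M$, and use (14). Except with conditional probability $O(M^{-2})$, we get $a^\top Va\le1-2\varepsilon$ on $\mathcal N$. The usual net estimate loses a factor $1/(1-\varepsilon)$, so
$$V\preceq(1-\varepsilon)\Phi.\tag{17}$$

The sample adds $\mathbf XW\mathbf X^\top/M$ to both $\mathbf G_0^{-1}$ and $\mathbf G^{-1}$. On the event of Lemma 5, $W=\operatorname{diag}(E_{jj}/(1-\lambda_{kj}))$, and therefore
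$$W^{-1}+\mathbf X^\top\mathbf G_0\mathbf X/M=E^{-1},\qquad W^{-1}+\mathbf X^\top\mathbf G\mathbf X/M=E^{-1}-\varsigma V.$$
This is the purpose of the weights. They leave only the semidefinite form $V$, for which the one-sided bound (10) suffices.

By (17), $E^{-1}-\varsigma V\succ0$. Since also $W\succ0$, the two Schur complements of
$$\begin{bmatrix}\mathbf G^{-1}&\mathbf X/\sqrt M\\\mathbf X^\top/\sqrt M&-W^{-1}\end{bmatrix}$$
show that $\mathbf S_k$ has the right inertia. Woodbury's formula gives
$$\mathbf Z_k-\mathbf Z'=\frac\varsigma M\Big(\mathbf G\mathbf X(E^{-1}-\varsigma V)^{-1}\mathbf X^\top\mathbf G-\mathbf G_0\mathbf XE\mathbf X^\top\mathbf G_0\Big).$$

On $0\preceq V\preceq\Phi$, the map $V\mapsto\varsigma(E^{-1}-\varsigma V)^{-1}$ is strictly increasing, and it equals $\varsigma\Gamma$ at $V=\Phi$. Put $\Gamma'=(E^{-1}-\varsigma(1-\varepsilon)\Phi)^{-1}$. Then $\varsigma(\Gamma-\Gamma')\succeq2gI$ for a constant $g>0$. Adding (16), we obtain for large $M$
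$$\mathbf Z_k-\tilde{\mathbf Z}\preceq\frac1M\mathbf G\Big(\varsigma\big(\mathbf X\Gamma'\mathbf X^\top-[\Gamma']\big)-gI\Big)\mathbf G-\frac\varsigma M\mathbf G_0\big(\mathbf XE\mathbf X^\top-[E]\big)\mathbf G_0+O(M^{-2})I.\tag{18}$$

**IV. Summation.** Take the trace of (18) against $\mathbf A=I$ or $\mathbf A=[aa^\top]$, $a\in\mathcal N$. The terms on the right are defined whenever all earlier times are good. Set them to zero otherwise.

The first term is $d_k-g\omega_k$, where $\omega_k=\operatorname{tr}(\mathbf G\mathbf A\mathbf G)/M=O(\Lambda)$ and $d_k$ is a martingale difference. By (10), the conditional variance of $d_k$ is $O(\omega_k^2)=O(\Lambda\omega_k)$.

The inequality of Dubins and Savage (1965) states that martingale differences with conditional variances $V_i$ satisfy, for $x,y>0$,
$$\mathbb P\Big[\exists k:\ \sum_{i\le k}d_i\ge x+y\sum_{i\le k}V_i\Big]\le\frac1{1+xy}.$$
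Take $x=M^{5/6}/3$ and $y$ a small multiple of $1/\Lambda$. Then w.h.p. all partial sums of $d_k-g\omega_k$ are below $M^{5/6}/3$.

The second term is a martingale difference with variance $O(1)$. By the maximal inequality, its partial sums are also below $M^{5/6}/3$ w.h.p. The last term sums to $O(1)$.

W.h.p., these bounds hold together with Lemma 5, and (17) holds at every step that follows good times. On this event (15) propagates, so by induction all times are good.

**V. The final time.** Let $\mathbf Cx=(b_jP_jx)_j$, so that $\mathbf C\mathbf C^\top=[bb^\top]$. Then $\mathbf S_M=\mathbf H_M-\mathbf C\mathbf C^\top+\varsigma\eta_MI$.

Hence $\mathbf H_M-\mathbf C\mathbf C^\top$ is positive definite for $\varsigma=-1$, and has at least $n$ negative eigenvalues for $\varsigma=+1$. By Schur complements, the same is true of the $n\times n$ matrix
$$I-\mathbf C^\top\mathbf H_M^{-1}\mathbf C=I-\sum_j\frac{b_j}{1-s_j}P_j^\top H_{j,M}^{-1}P_j.$$
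These are the two claimed inequalities. ∎

### B.3. Proof of Lemma 7

The weights in (8) are at most $1/(1-\theta)$, so Proposition 6 gives $S\succeq(1-\theta)\kappa I$ w.h.p. Also $\|S\|=O(1)$ w.h.p., by the standard bound in Coppens et al. (2019, Theorem 6). Condition on main samples for which these bounds hold and $\max_i|\xi_i|^2\le M$.

Put $B=(\sqrt{\bar r}S)^{-1}$. For large $M$, its spectrum lies in $[c_0/\sqrt{\bar r},1]$ for a constant $c_0>0$. The batches are independent, so $\mathbb Ey_{\bar r}=x-(I-B)^{\bar r}x$. The bias of $x^\top y_{\bar r}/M$, as an estimate of $|x|^2/M$, is therefore at most $e^{-c_0\sqrt{\bar r}}=o(1)$.

For fixed vectors $a,y$ we have $\mathbb E(a^\top(S_r-I)y)^2\le16\sigma^4|a|^2|y|^2/m$. With (6), this gives
$$(\mathbb E|y_r|^2)^{1/2}\le\big(1+4\sigma^2\sqrt{n/m}\big)(\mathbb E|y_{r-1}|^2)^{1/2}+|x|.$$
Hence $\mathbb E|y_r|^2\le M^{o(1)}|x|^2$ for $r\le\bar r$. Moreover,
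$$x^\top(y_{\bar r}-\mathbb Ey_{\bar r})=-\sum_rx^\top(I-B)^{\bar r-r}B(S_r-I)y_{r-1}$$
is a sum of martingale differences. So $x^\top y_{\bar r}/M$ has variance at most $M^{-1+o(1)}$.

By Chebyshev's inequality, each group is within $M^{-1/4}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-(\log M)^2/8}$. Take a union bound over $i,j$. Clipping does no harm, since w.h.p. all the targets lie in $[0,\theta]$. ∎

## Appendix C. Proof of Proposition 9

Put $\bar T=T/\sqrt m$, so that $\|\bar T\|\le3$ w.h.p. Let $e_\pm=\nu(0)v_\pm(0)^2$, so that $e_+=C(\theta)e_-$. We will prove the following.

**Claim.** For every $\eta>0$ there are $J$ and radii $r_1,\dots,r_J$ with this property. Let $d=\lfloor n/J\rfloor$ and $\mathbb S=\prod_jr_j\mathbb S^{d-1}$, padded with zeros to lie in $\mathbb R^n$. There are random vectors $x^\pm$, depending on $T$ and on auxiliary randomness, each uniform on $\mathbb S$, such that w.h.p. $\big||\bar Tx^\pm|-\sqrt{e_\pm}\big|<\eta$.

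**I. The claim implies the proposition.** Suppose that along a subsequence some $c$-narrow sets $\mathcal E$ have probability bounded away from zero. Let $\mathcal V_\pm$ be the open set of $x\in\mathbb S$ for which some $T\in\mathcal E$ has $\|\bar T\|\le3$ and $\big||\bar Tx|-\sqrt{e_\pm}\big|<\eta$.

By the claim, both sets have measure bounded away from zero. By concentration of measure on a product of $J$ spheres (Ledoux, 2001), they contain points $x\in\mathcal V_+$ and $x'\in\mathcal V_-$ at distance $o(1)$. Let $T,T'\in\mathcal E$ be the corresponding matrices. Then
$$\sqrt{e_+}-\eta\le|\bar Tx|\le\sqrt c\,|\bar T'x|\le\sqrt c\,\big(\sqrt{e_-}+\eta+o(1)\big).$$
For small $\eta$, this contradicts $c<e_+/e_-$.

**II. Two planar curves.** Fix a sign and omit it. Let $E(s)=(\nu v^2-(1-s)N)/p^2$. By Lemma 4.I, $E(0)=e$, $E(\theta)=0$ and
$$-E'=\frac N{p^2}\Big(1+\frac{1-s}v\Big)^2+\frac{1-s}{v^2}E.$$
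This linear equation shows that $E\ge0$. Define the following vectors in $\mathbb R^2$:
$$x(s)=\frac1v\Big(\sqrt{(1-s)N},\ p\sqrt E\Big),\qquad y(s)=\frac1p\Big(\sqrt{1-s}\,x(s)+(\sqrt N,0)\Big).$$
Then $|x|^2=\nu$ and $|y|^2=-E'$. Also $y(\theta)\ne0$, because $|v(\theta)|<1-\theta$.

With $\delta=\theta/J$ and $s_j=j\delta$, put $y_j=\sqrt\delta\,y(s_j)$ and $E_j=\sum_{i\ge j}|y_i|^2>0$. Then put
$$x_j=\frac{\sqrt\delta}{v(s_j)}\Big(\sqrt{(1-s_j)N(s_j)},\ p(s_j)\sqrt{E_j}\Big),\qquad N_j=\sum_{i\le j}|x_i|^2>0.$$
Let $r_j=\sqrt{\delta\nu(s_j)}$, which does not depend on the sign.

Write $o_J(1)$ for terms that vanish as $J\to\infty$, uniformly in the index. Riemann sums give $|x_j|=r_j(1+o_J(1))$ and $N_j=N(s_j)+o_J(1)$. Since $\int_0^sp/v=1-p(s)$, they also give
$$\sqrt{1-s_i}\,x_i+(\sqrt{\delta N_i},0)+y_i\sum_{j\le i}\frac{\sqrt\delta\,x_{j,2}}{\sqrt{E_j}}=\sqrt\delta\,\big(y(s_i)+o_J(1)\big).\tag{19}$$

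**III. A block model.** Split the leading $Jd\times Jd$ part of $T$ into $d\times d$ blocks. For $j<i$, let $G_{ij}$ be block $(i,j)$ divided by $\sqrt d$. Let the $G_{ii}$ be auxiliary independent matrices with $\mathcal N(0,1/d)$ entries. Define the block lower triangular matrix
$$T^\circ_{ij}=\sqrt\delta\,G_{ij}+1_{i=j}\sqrt{1-s_i}\,I\qquad(j\le i).$$
A full or strictly triangular $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$ w.h.p., and the $\chi^2$ variables concentrate. So w.h.p. $T^\circ$ is within $O(\sqrt\delta)$ of the leading part of $\bar T$ in spectral norm.

We use the following form of Voiculescu's (1991) theorem. Take a Hilbert space with orthonormal basis $a_{ij},a'_{ij}$ ($j\le i$), and its full Fock space with vacuum $\mathsf 1$. Let $\mathsf L(a)$ denote left tensor multiplication by $a$, and put $\mathsf c_{ij}=\mathsf L(a_{ij})+\mathsf L(a'_{ij})^*$. Then for every noncommutative polynomial $f$,
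$$d^{-1}\operatorname{tr}f(G,G^\top)\to\langle f(\mathsf c,\mathsf c^*)\mathsf 1,\mathsf 1\rangle\quad\text{in probability}.$$
The norm of $f(G,G^\top)$ is bounded w.h.p. So the same limit holds for $\zeta^\top f(G,G^\top)\zeta$, where $\zeta$ is an independent uniform unit vector.

**IV. Vectors in Fock space.** We define orthonormal pairs $g_j^r,h_j^r$ of tensor degree $r$, starting from $g_j^1=a_{jj}$ and $h_j^1=a'_{jj}$. Let $X_j^r$ and $Y_j^r$ have coordinates $x_j$ and $y_j$ in the pair $(g_j^r,h_j^r)$, and set
$$g_i^{r+1}=N_i^{-1/2}\sum_{j\le i}a_{ij}\otimes X_j^r,\qquad h_j^{r+1}=E_j^{-1/2}\sum_{i\ge j}a'_{ij}\otimes Y_i^r.$$
For $r\ge2$ it follows that
$$\sum_{j\le i}\mathsf c_{ij}X_j^r=\sqrt{N_i}\,g_i^{r+1}+\Big(\sum_{j\le i}\frac{x_{j,2}}{\sqrt{E_j}}\Big)Y_i^{r-1}.$$

For a large integer $R$, let $X_j=R^{-1/2}\sum_{r=2}^{R+1}X_j^r$, so that $|X_j|=|x_j|$. Consider
$$W_i=\sqrt{1-s_i}\,X_i+\sqrt\delta\sum_{j\le i}\mathsf c_{ij}X_j.$$
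In each degree $3\le r\le R$, the coordinates of $W_i$ in $(g_i^r,h_i^r)$ are $R^{-1/2}$ times the left side of (19). The four remaining degrees contribute $O(1/R)$ to $|W_i|^2$. Letting first $R$ and then $J$ tend to infinity,
$$\sum_i|W_i|^2\to\int_0^\theta|y|^2\,ds=e.$$

**V. Back to matrices.** By induction on the degree, every finite tensor equals $f(\mathsf c,\mathsf c^*)\mathsf 1$ for a real polynomial $f$. Choose such polynomials $f_j$ for the $X_j$, and let $\tilde x(G,\zeta)$ have blocks $f_j(G,G^\top)\zeta$. In probability, its block norms tend to $|x_j|$, and $|T^\circ\tilde x|^2\to\sum_i|W_i|^2$.

Rescale block $j$ to norm $r_j$, choosing it arbitrarily if it vanishes. W.h.p. this moves $\tilde x$ by $o_J(1)$.

Finally, let $O=\operatorname{diag}(O_1,\dots,O_J)$ have independent Haar orthogonal blocks. Put $G'_{ij}=O_iG_{ij}O_j^\top$ and $x^\pm=O^\top\tilde x(G',\zeta)$. The family $G'$ has the law of $G$ and is independent of $O$. So $x^\pm$ is uniform on $\mathbb S$, and $|T^\circ x^\pm|$ has the law of $|T^\circ\tilde x(G,\zeta)|$.

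The norm of $x^\pm$ is bounded independently of $J$. Replacing $T^\circ$ by the leading part of $\bar T$ therefore changes $|T^\circ x^\pm|$ by $O(\sqrt\delta)$. There are fewer than $J$ remaining rows of $\bar T$. They are independent of $x^\pm$ and contribute $o(1)$. Choosing $J$ and then $R$ large proves the claim. ∎
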